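\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pl}{\textsc{pathlength}}
\newcommand{\inn}{\textsc{innovation}}

\title{Online control of unknown linear systems\\ with optimal pathlength regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel and Hassibi showed how to control a known linear system so that the regret against the clairvoyant optimal controller is at most $\gamma_\star^2P$, where $P$ is the pathlength of the disturbance and $\gamma_\star$ is the best possible constant. When the system is unknown, existing guarantees carry an additive term of order at least $\sqrt T$ over $T$ rounds, however small the pathlength. We construct a randomized controller which knows neither the system nor $P$, and whose expected regret is at most
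$$\gamma_\star^2P+O\big(\sqrt{P\log T}+\log T\big),$$
where $\gamma_\star$ is the optimal constant of the true system. We prove a matching lower bound on the second term for $\log T\le P\le T^{1/2-\epsilon}$. Regret bounded by a function of the pathlength alone turns out to be impossible, and deterministic controllers suffer regret $\Omega(\sqrt T)$ even when $P\le 2$. The upper bound follows from a more general theorem on output-feedback control, in which $P$ is replaced by the error of the best low-order linear predictor of the disturbance.
\end{abstract}

\section{Introduction}

Most regret bounds in online learning grow with the time horizon, even when the environment turns out to be benign. A data-dependent bound instead charges the learner for the difficulty of the instance it actually faces. A standard measure of difficulty is the pathlength, which records how much the environment changes between rounds \cite{zinkevich, chiang, weiluo, bubeck}. Goel and Hassibi \cite{gh} brought this measure to linear-quadratic control. They constructed a controller whose regret against the clairvoyant optimal controller is bounded by the pathlength of the disturbance, with the smallest possible constant.

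Their controller is computed from an exact model of the system, and exactness matters. A constant disturbance has bounded pathlength, so a pathlength bound forces the controller to settle at precisely the optimal steady state. An arbitrarily small modeling error can shift this steady state and cause regret linear in the horizon. Moreover, the error cannot be detected in steady state, because an unmeasured constant disturbance explains the observations equally well. The controller must therefore experiment, and every experiment adds to its regret. This leads to the question we study: does pathlength still govern regret when the dynamics are unknown, and what is the price of learning them?

\subsection{Contributions of this paper}

We determine this price up to a constant factor over a wide range of pathlengths $P$. In Section \ref{control-sec} we obtain a controller with expected regret $\gamma_\star^2P+O(\sqrt{P\log T}+\log T)$. The leading constant is exactly the one available to a designer who knows the system. The controller needs only the horizon and coarse bounds on the problem data. If the system is controllable, it does not need a stabilizing gain.

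In Section \ref{output-sec} we prove the underlying theorem, which allows partial observations and time-varying strongly convex costs. For a fixed quadratic cost, it bounds the regret against the best linear controller in hindsight by $O(\sqrt{I\log T}+\log T)$. Here $I$ is the part of the disturbance energy which a low-order linear predictor cannot predict. It is at most of the order of the pathlength, and it is bounded for sums of sinusoids with unknown frequencies.

In Section \ref{lower-sec} we show that the term $\sqrt{P\log T}$ cannot be improved, even for a scalar system with one unknown parameter. The bounds match for $\log T\le P\le T^{1/2-\epsilon}$ when the benchmark is the clairvoyant cost plus $\gamma_\star^2$ times the pathlength. They match for $\log T\le P\le T^{1-\epsilon}$ when the benchmark is the best affine controller. The logarithm arises because an adversary can divide its pathlength among $\log T$ time scales, and force the controller to identify the system more accurately on each. We also show that randomization is essential.

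Our guarantees hold in expectation, for bounded disturbances fixed in advance. We do not optimize the dependence of the constants on the dimensions.

\subsection{Related work}

For known dynamics, the approach of \cite{gh} has been extended to measurement feedback \cite{ghmf}, and a related approach gives the optimal competitive ratio \cite{ghcomp}. For unknown dynamics and adversarial disturbances, regret $\tilde O(T^{2/3})$ against linear controllers was obtained in \cite{hks, ssh}. Simchowitz \cite{simchowitz} improved this to $\tilde O(\sqrt T)$ for strongly convex costs, by showing that regret is quadratically sensitive to model error. Goel, Agarwal, Singh and Hazan \cite{bobw} deduced that the optimal competitive ratio is attainable in an unknown system up to an additive $\tilde O(\sqrt T)$. These two papers are the closest to ours. For a fixed quadratic cost, our bounds recover their rate in the worst case, in expectation, and improve it exponentially on predictable disturbances. The worst-case rate $\sqrt T$ is known to be necessary \cite{sf, cck}. Minimax adaptive control \cite{rantzer} also gives data-dependent guarantees, but it bounds cost by disturbance energy.

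We use several existing techniques. Infrequent exploration and gradient estimates centered at a prediction come from the bandit literature \cite{hazankale, rakhlin}. Our gradient step is related to the adjoint LMS algorithm \cite{wan}. Its analysis uses the self-bounding property of smooth losses \cite{srebro}, a constraint reduction of Cutkosky \cite{cutkosky}, and the interleaving method for delayed feedback \cite{weinberger}. Our predictor is analyzed through the energy inequality of LMS \cite{hsk}, and our start-up phase is that of Chen and Hazan \cite{chenhazan}. The lower bound applies the van Trees argument \cite{gill} along a family of systems on which the optimal policy is uninformative, as in \cite{keskin, ziemann}.

\section{Preliminaries}

\subsection{Signals, pathlength and innovation}

The horizon is $T\ge3$. Unless stated otherwise, signals are indexed by $t=0,\dots,T$ and vanish at negative times. We write $z^{-1}$ for the unit delay. The pathlength of a signal $w$ is
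$$\pl(w)=\sum_{t=0}^T\|w_t-w_{t-1}\|^2=\|(1-z^{-1})w\|^2.$$
Fix an integer $r\geq1$. Let $\mathcal M$ be the set of scalar filters $M=\prod_{j=1}^r(1-\alpha_jz^{-1})$ which have real coefficients and satisfy $|\alpha_j|\le1$ for all $j$. Define
$$\inn(w)=\min_{M\in\mathcal M}\sum_{t=0}^T\|(Mw)_t\|^2 .$$
The choices $M=1$ and $M=1-z^{-1}$ show that the innovation is at most the energy $\|w\|^2$ and at most the pathlength. It is bounded independently of $T$ if $w$ is the sum of a constant and at most $(r-1)/2$ sinusoids.

For a causal filter $K=\sum_{j\ge0}K_jz^{-j}$ we put $|K|=\sum_{j\ge 0}(j+1)\|K_j\|$. This norm is submultiplicative, and it is finite for every stable rational filter.

\subsection{Control setting}

The system evolves according to
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. In round $t$ the controller observes $x_t$, selects $u_t$, and pays $x_t^\top Qx_t+u_t^\top Ru_t$. It does not know $A$ or $B$, and it never observes $w$. The disturbance is arbitrary, but it is fixed before the controller draws its random bits. We write $ALG$ for the total cost of the controller, and $OPT$ for the smallest total cost of any input sequence chosen with knowledge of $A$, $B$ and $w$.

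A strictly causal linear time-invariant controller is described by its closed-loop maps $x=\mathcal T_xw$ and $u=\mathcal T_uw$. We call it \emph{$\kappa$-stable} if $|\mathcal T_x|+|\mathcal T_u|\le\kappa$. Following \cite{gh}, we say that it attains level $\gamma$ if its regret over the doubly infinite horizon is at most $\gamma^2$ times the pathlength, for every square-summable $w$. The \emph{pathlength-optimal controller} attains the smallest such level, denoted by $\gamma_\star=\gamma_\star(A,B)$.

This controller can be taken to be $\kappa$-stable for some finite $\kappa$. Indeed, after a stabilizing loop is closed, the regret of $u=Kw$ has the form $\|(\Delta K-W)w\|^2$. Here $\Delta$ and $\Delta^{-1}$ are rational, causal and stable, and $W$ is rational with no poles on the unit circle. A finite level forces $\Delta K=z^{-1}W(1)+(1-z^{-1})Y$ with $Y$ strictly causal. The best $Y$ solves a Nehari problem with rational data, and such a problem has a stable rational solution \cite{glover}.

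\begin{problem}[Pathlength-optimal adaptive control]\label{main-problem}
Find a controller which does not depend on $(A,B)$ and for which
$$\E[ALG]-OPT-\gamma_\star(A,B)^2\cdot\pl(w)$$
is as small as possible.
\end{problem}

\subsection{Output-feedback setting}\label{output-setting}

We reduce Problem \ref{main-problem} to a more general problem for stable systems. In round $t$ the controller observes
$$y_t=\sum_{k\ge1}F_ku_{t-k}+d_t,\qquad F_k=CA^{k-1}B,$$
or $y=Fu+d$ for short. The signal $d$ collects the effects of the driving disturbance, the measurement noise and the initial state. The controller then selects $u_t\in\mathbb R^m$, pays $c_t(y_t,u_t)$, and observes the gradient $\nabla c_t(y_t,u_t)$. The sequences $d_t$ and $c_t$ are fixed in advance. For known constants $\kappa\ge1$ and $0<\rho<1$, we assume the following.
\begin{enumerate}
\item[(A1)] The matrix $A$ is $n\times n$ and $\|A^k\|\le\kappa\rho^k$ for all $k\ge0$. Also $\|B\|,\|C\|,\|d_t\|\le\kappa$.
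\item[(A2)] The gradient of $c_t$ is $\kappa$-Lipschitz and $\|\nabla c_t(0,0)\|\le\kappa$. The function $c_t(y,u)-\|u\|^2/(2\kappa)$ is convex.
\end{enumerate}
Let $\mathcal F$ be the set of impulse responses allowed by (A1); it is compact in $\ell_1$. The total cost of an input sequence is
$$J(u)=\sum_{t=0}^Tc_t\big((Fu)_t+d_t,\,u_t\big),\qquad OPT=\min_uJ(u).$$
The function $J$ is $(1/\kappa)$-strongly convex, and its gradient has a Lipschitz constant independent of $T$. We compete with the class $\mathcal K$ of affine policies
$$u^K_t=\bar u+(Kd)_t,\qquad K\text{ causal},\quad\|\bar u\|+|K|\le\kappa .$$
This is the Youla parameterization used in \cite{ssh, simchowitz}, with a constant offset added. Every stabilizing finite-dimensional linear feedback controller belongs to $\mathcal K$ once $\kappa$ is large enough.

\begin{problem}[Data-dependent policy regret]\label{policy-problem}
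Find a controller which does not depend on $F$ and for which $\E[ALG]-J(u^K)$ is small for every policy in $\mathcal K$ whenever $\inn(d)$ is small.
\end{problem}

\subsection{Notation}

We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A \emph{constant} may depend on $\kappa$, $\rho$, $r$ and the dimensions, and on nothing else. The symbols $O(\cdot)$ and $\lesssim$ hide such constants. All lemmas are proved in the Appendix.

\section{Pathlength-optimal adaptive control}\label{control-sec}

Our main result answers Problem \ref{main-problem}.

\begin{theorem}\label{main-thm}
Suppose that $\|A\|,\|B\|,\|w_t\|\le\kappa$ and that the eigenvalues of $Q$ and $R$ lie in $[1/\kappa,\kappa]$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] the controller is given a gain $K_0$ with $\|K_0\|\le\kappa$ and $\|(A+BK_0)^k\|\le\kappa\rho^k$ for all $k$;
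\item[(ii)] the $n$-th singular value of $\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}$ is at least $1/\kappa$.
\end{enumerate}
In each case there is a randomized controller, not depending on $A$, $B$ or $w$, whose expected cost exceeds that of every $\kappa$-stable linear controller by at most
\begin{equation}\label{main-policy}
O\Big(\sqrt{\inn(w)\log T}+\log T\Big).
\end{equation}
In particular, if $\gamma_\star\le\kappa$ and the pathlength-optimal controller is $\kappa$-stable, then
\begin{equation}\label{main-bound}
\E[ALG]-OPT\le\gamma_\star^2\cdot\pl(w)+O\Big(\sqrt{\pl(w)\log T}+\log T\Big).
\end{equation}
\end{theorem}

\begin{proof}
We reduce the claim to Theorem \ref{output-thm}, which is proved in the next section.

In case (i), set $\tau=0$. In case (ii), we spend the first $\tau=m(n+1)$ rounds finding a stabilizing gain, as in \cite{chenhazan}. For $j=1,\dots,m$, apply $N^j$ times the $j$-th coordinate vector, followed by $n$ zero inputs. The next $n+1$ states, divided by $N^j$, equal the $j$-th columns of $B,AB,\dots,A^nB$ up to an error $O(1/N)$. Since
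$$A\begin{bmatrix}B&\cdots&A^{n-1}B\end{bmatrix}=\begin{bmatrix}AB&\cdots&A^{n}B\end{bmatrix},$$
condition (ii) shows that these data determine $(A,B)$ up to an error $O(1/N)$.

The admissible pairs $(A,B)$ form a compact set, and each is stabilizable. Hence the set is covered by finitely many open sets, on each of which one gain is uniformly stabilizing. If $N$ is a large enough constant, all admissible pairs consistent with the data lie in one of these open sets. This yields a gain $K_0$ as in (i), with different constants. The start-up phase is deterministic and costs $O(1)$. We may assume $T\ge\tau+3$, since otherwise the theorem is trivial.

From round $\tau$ onward, put $u_t=K_0x_t+u_t'$ and $A_0=A+BK_0$. Define $\tilde w_t=w_t$ for $t\ge\tau$, $\tilde w_{\tau-1}=x_\tau$, and $\tilde w_t=0$ for $t<\tau-1$. Then
$$x=Fu'+d,\qquad F_k=A_0^{k-1}B,\qquad d=(zI-A_0)^{-1}\tilde w.$$
The signal $d$ is bounded and deterministic, and the cost is a fixed positive definite quadratic form in $(x_t,u'_t)$. Thus (A1) and (A2) hold with suitable constants. Scalar filters commute with the stable filter $(zI-A_0)^{-1}$, and $\tilde w-w$ is bounded and supported on $O(1)$ rounds. Therefore $\inn(d)\lesssim1+\inn(w)$. We choose $u'$ using the controller of Theorem \ref{output-thm}.

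Let $(\mathcal T_x,\mathcal T_u)$ be $\kappa$-stable. The filter $K=(\mathcal T_u-K_0\mathcal T_x)(zI-A_0)$ is causal and $|K|=O(1)$. The policy $u'=Kd$ produces the trajectory $(\mathcal T_x\tilde w,\mathcal T_u\tilde w)$. This trajectory and $(\mathcal T_xw,\mathcal T_uw)$ are bounded, and their difference has $\ell_1$ norm $O(1)$. Their costs therefore differ by $O(1)$, and Theorem \ref{output-thm}(b) gives (\ref{main-policy}).

Finally, extend $w$ by zero to all integer times, which adds at most $\kappa^2$ to its pathlength. Let $OPT_\infty$ be the optimal cost over the doubly infinite horizon. The cost of the pathlength-optimal controller is at most $OPT_\infty+\gamma_\star^2(\pl(w)+\kappa^2)$. Lemma \ref{quadratic-lemma}(b), applied to the system stabilized by $K_0$ from time zero, gives $OPT_\infty\le OPT+O(1)$. Together with (\ref{main-policy}), this proves (\ref{main-bound}).
\end{proof}

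The controller never computes the pathlength-optimal design, and (\ref{main-policy}) applies to all $\kappa$-stable designs at once. For example, evaluating $w_t=x_{t+1}-Ax_t-Bu_t$ along the optimal trajectory shows that $\|w\|^2\lesssim OPT+1$. Comparing with the competitive controller of \cite{ghcomp} thus replaces the additive $\tilde O(\sqrt T)$ of \cite{bobw} by $O(\sqrt{OPT\cdot\log T}+\log T)$, in expectation.

\section{Adaptive output-feedback control}\label{output-sec}

We now solve Problem \ref{policy-problem}.

\begin{theorem}\label{output-thm}
Assume (A1) and (A2). There is a randomized controller, depending only on $T,\kappa,\rho,r$ and the dimensions, with the following properties. Write $I=\inn(d)$.
\begin{enumerate}
\item[(a)] For every policy in $\mathcal K$,
$$\E[ALG]-J(u^K)\lesssim\sqrt{\big(I+J(u^K)-OPT\big)\log T}+\log T.$$
\item[(b)] If $c_t$ is the same quadratic form in every round, then
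$$\E[ALG]-\inf_{\mathcal K}J(u^K)\lesssim\sqrt{I\log T}+\log T\qquad\text{and}\qquad\E[ALG]-OPT\lesssim I+\log T.$$
\end{enumerate}
If the order $n$ is unknown, the same bounds hold with constants independent of $n$, up to a factor polynomial in $\log T$.
\end{theorem}

Although $d$ cannot be computed from the observations, the identity $Kd=Ky-KFu$ shows that every benchmark policy is exactly an affine function of the observed history. We learn this function directly. A model of the system is then needed only to compute gradients, and strong convexity makes the regret quadratic in the gradient error. We estimate the model from infrequent random probes. From the response to each probe we subtract a prediction of the free response, so that only the unpredictable part of $d$ acts as noise.

\begin{proof}
\textbf{Step 1: the controller.} Set
$$\ell=2n,\qquad h=\lceil\log T/\log(1/\rho)\rceil,\qquad U=\max\{\kappa^2,\sqrt m\}.$$
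Every policy in $\mathcal K$ satisfies $\|u^K_t\|\le U$, and so will our inputs. Hence the outputs and the gradients $\nabla c_t(y_t,u_t)$ are bounded by constants. The feature vector
$$\phi_t=\Big(1,\ \Big(\frac{y_{t-j}}{j+1}\Big)_{0\le j\le T},\ \Big(\frac{u_{t-j}}{j+1}\Big)_{1\le j\le T}\Big)$$
is known before $u_t$ is selected, and $\|\phi_t\|\le\Phi$ for a constant $\Phi$.

Block $i\ge0$ consists of the rounds $i\ell,\dots,i\ell+\ell-1$. We call it \emph{complete} if $i\ell+\ell\le T$; only the last block is incomplete. Let $\theta^\star$ be the matrix obtained by stacking $F_1,\dots,F_\ell$ vertically. For a matrix $\theta$ of this shape with blocks $\theta^{(1)},\dots,\theta^{(\ell)}$, let $\theta*\mathbf u_i$ be the vector with components $\sum_{k=1}^j\theta^{(k)}u_{i\ell+j-k}$ for $j=1,\dots,\ell$. Then $\|\theta*\mathbf u_i\|\le\ell U\|\theta\|_F$. The outputs $\mathbf y_i=(y_{i\ell+1},\dots,y_{i\ell+\ell})$ of a complete block satisfy
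\begin{equation}\label{block-eq}
\mathbf y_i=\theta^\star*\mathbf u_i+f_i,\qquad f_{i,j}=d_{i\ell+j}+\sum_{k\ge1}F_{j+k}u_{i\ell-k}.
\end{equation}
The free response $f_i$ does not depend on the inputs in block $i$. By Lemma \ref{representation-lemma}, there are matrices $\Theta_K$ and $N^\star$ such that, for every input sequence,
\begin{equation}\label{representation}
u_t^K=\Theta_K\phi_t,\qquad\sum_i\|f_i-N^\star\phi_{i\ell}\|^2\lesssim I.
\end{equation}
Here and below, sums over $i$ range over complete blocks. The Frobenius norms of $\Theta_K$, $N^\star$ and $\theta^\star$ are at most a constant $D$. Let $\Pi$ denote projection onto the Frobenius ball of radius $D$.

The controller maintains matrices $\theta_i$, $N_i$ and $\Theta_t$. It initializes $\theta_0$, $N_0$ and $\Theta_0,\dots,\Theta_h$ to zero. After a complete block it computes the residual
$$e_i=\mathbf y_i-\theta_i*\mathbf u_i-N_i\phi_{i\ell}.$$
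All iterates will lie in the ball of radius $D$, so $\|e_i\|\le\bar e$ for a constant $\bar e$. Define $a=\max\{\bar e,8m\ell^2U^2\}$, $i_0=2a+\bar e^2$, and
$$V_i=\sum_{j<i}\|e_j\|^2,\qquad a_i=a+\sqrt{\frac{V_i}{\log T}},\qquad q_i=\frac{2a_i}{i+i_0}.$$
We have $q_i\le1$, because $2a_i\le2a+2\bar e\sqrt i\le i+i_0$. The controller follows three rules.
\begin{enumerate}
\item \emph{Inputs.} In every round, let $\nu_t$ be the projection of $\Theta_t\phi_t$ onto the ball of radius $U$. At the start of block $i$, draw $\chi_i\sim\mathrm{Bernoulli}(q_i)$ and an independent uniform $\xi_i\in\{\pm1\}^m$. If $\chi_i=0$, play $u_t=\nu_t$ throughout the block. If $\chi_i=1$, probe the system by playing $\xi_i,0,\dots,0$.
\item \emph{Estimation.} After a complete block $i$, set
$$N_{i+1}=\Pi\big(N_i+\Phi^{-2}e_i\phi_{i\ell}^\top\big),\qquad\theta_{i+1}=\Pi\big(\theta_i+\chi_ia_i^{-1}e_i\xi_i^\top\big).$$
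\item \emph{Policy update.} Let $\hat F^i$ be an element of $\mathcal F$ whose first $\ell$ coefficients are closest to $\theta_i$ in Frobenius norm. For $t$ in block $i$, set
$$\hat g_t=\nabla_uc_t+\sum_{k=1}^h(\hat F^i_k)^\top\nabla_yc_{t+k}.$$
Gradients are evaluated along the realized trajectory and are zero after round $T$. If $\nu_t=\Theta_t\phi_t$, let $\tilde g_t=\hat g_t$. Otherwise let $\tilde g_t=\hat g_t-\min\{0,\langle\hat g_t,\nu_t\rangle\}\,\nu_t/U^2$. At the end of round $t+h$, set
$$\Theta_{t+h+1}=\Pi\big(\Theta_t-\eta_t\tilde g_t\phi_t^\top\big),\qquad\eta_t=D\Big(1+\sum_{s\le t,\ s\equiv t\ (\mathrm{mod}\ h+1)}\|\tilde g_s\|^2\|\phi_s\|^2\Big)^{-1/2}.$$
\end{enumerate}
Let $\delta_i=\|\theta_i-\theta^\star\|_F^2$, $S=\sum_i\delta_i$ and $V=\sum_i\|e_i\|^2$. Let $X$ be the number of probes.

\medskip\noindent\textbf{Step 2: the prediction error.} Write $e_i=(N^\star-N_i)\phi_{i\ell}+\varepsilon_i$, where
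$$\varepsilon_i=(f_i-N^\star\phi_{i\ell})+(\theta^\star-\theta_i)*\mathbf u_i.$$
Projection does not increase the distance to $N^\star$, so
$$\Phi^2\big(\|N_{i+1}-N^\star\|_F^2-\|N_i-N^\star\|_F^2\big)\le-2\langle e_i,e_i-\varepsilon_i\rangle+\|e_i\|^2\le-\tfrac12\|e_i\|^2+2\|\varepsilon_i\|^2 .$$
Summing over $i$ and using (\ref{representation}), we find that on every sample path
\begin{equation}\label{V-bound}
V\lesssim1+I+S.
\end{equation}

\medskip\noindent\textbf{Step 3: the estimation error.} Let $\E_i$ denote expectation conditional on all random draws before block $i$. Because $d$ is fixed in advance, these draws determine $\psi_i=f_i-N_i\phi_{i\ell}$, as well as $\theta_i$ and $a_i$. If $\chi_i=1$, then (\ref{block-eq}) gives $e_i=\psi_i+(\theta^\star-\theta_i)\xi_i$. Hence
$$\E_i[\chi_ie_i\xi_i^\top]=q_i(\theta^\star-\theta_i),\qquad\E_i\|\chi_ie_i\xi_i^\top\|_F^2=q_im\big(\|\psi_i\|^2+\delta_i\big).$$
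Since $a_i\ge m$ and $q_i/a_i=2/(i+i_0)$, it follows that
$$\E_i\delta_{i+1}\le\Big(1-\frac{2q_i}{a_i}+\frac{mq_i}{a_i^2}\Big)\delta_i+\frac{mq_i}{a_i^2}\|\psi_i\|^2\le\Big(1-\frac2{i+i_0}\Big)\delta_i+\frac{2m\|\psi_i\|^2}{(i+i_0)a_i}.$$
Equivalently,
$$\delta_i\le(i+i_0-1)\delta_i-(i+i_0)\E_i\delta_{i+1}+2m\|\psi_i\|^2/a_i.$$
In every block, with or without a probe, $\|\psi_i\|^2\le2\|e_i\|^2+2\ell^2U^2\delta_i$. We take expectations, telescope, and use $a_i\ge8m\ell^2U^2$ to obtain
$$\E S\le i_0D^2+4m\,\E\sum_i\frac{\|e_i\|^2}{a_i}+\frac12\E S.$$
Since $a\ge\bar e$ and $\log T\geq 1$, we have $a_i\ge\sqrt{V_{i+1}/\log T}$. Therefore
$$\frac{\|e_i\|^2}{a_i}\le2\sqrt{\log T}\,\big(\sqrt{V_{i+1}}-\sqrt{V_i}\big),$$
and Jensen's inequality gives $\E S\lesssim1+\sqrt{\E V\cdot\log T}$. Substituting this in (\ref{V-bound}) and solving for $\E V$ gives $\E V\lesssim I+\log T$. Finally,
$$\E X\le1+\E\sum_iq_i\lesssim\Big(1+\sqrt{\E V/\log T}\Big)\log T.$$
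We conclude that
\begin{equation}\label{learning-cost}
\E[S+X]\lesssim\sqrt{I\log T}+\log T.
\end{equation}

\medskip\noindent\textbf{Step 4: the regret.} Let $u$ be the realized input sequence and let $g=\nabla J(u)$. Then
$$g_t=\nabla_uc_t+\sum_{k\ge1}F_k^\top\nabla_yc_{t+k}.$$
Since $F\in\mathcal F$, the first $\ell$ coefficients of $\hat F^i$ are within $2\sqrt{\delta_i}$ of $\theta^\star$. Lemma \ref{markov-lemma} gives $\sum_k\|\hat F^i_k-F_k\|\lesssim\sqrt{\delta_i}$. Thus $\|\hat g_t-g_t\|\lesssim\sqrt{\delta_i}+\rho^h$ for $t$ in block $i$. As $\rho^h\le1/T$, this implies
$$\|\hat g-g\|^2\lesssim S+1.$$
Fix a policy in $\mathcal K$. Put $\mathrm{Reg}=J(u)-J(u^K)$ and $L=J(u^K)-OPT$. By strong convexity and Young's inequality,
$$\mathrm{Reg}\le\langle g,u-u^K\rangle-\frac1{2\kappa}\|u-u^K\|^2\le\langle\hat g,u-u^K\rangle+\frac\kappa2\|\hat g-g\|^2.$$
The vectors $\hat g_t$ are bounded and $u_t=\nu_t$ outside the probing blocks, so $\langle\hat g,u-\nu\rangle\lesssim X$. Lemma \ref{gradient-lemma} gives $\langle\hat g,\nu-u^K\rangle\lesssim h+\sqrt h\,\|\hat g\|$. Since $J$ has a Lipschitz gradient,
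$$\|g\|^2\lesssim J(u)-OPT=\mathrm{Reg}+L.$$
Combining these estimates yields
$$\mathrm{Reg}\lesssim\sqrt{h\,(\mathrm{Reg}+L+S+1)}+h+S+X.$$
Solving for $\mathrm{Reg}$ gives $\mathrm{Reg}\lesssim\sqrt{hL}+h+S+X$ on every sample path. Part (a) now follows from (\ref{learning-cost}) and $h\lesssim\log T$.

\medskip\noindent\textbf{Step 5: the remaining claims.} For a fixed quadratic cost, Lemma \ref{quadratic-lemma}(a) provides a constant $\kappa'\ge\kappa$ and a causal filter $K'$ with $|K'|\le\kappa'$ and $J(K'd)-OPT\lesssim I+1$. Run the controller with $\kappa'$ in place of $\kappa$, which preserves (a). Given a policy in $\mathcal K$, apply (a) to whichever of this policy and $K'd$ has the smaller cost. That policy has $L\lesssim I+1$, and both bounds in (b) follow.

If $n$ is unknown, take $\ell=h$, and let $\hat F^i$ be the finite impulse response with coefficients $\theta_i$. In place of Lemma \ref{markov-lemma}, use
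$$\sum_k\|\hat F_k^i-F_k\|\le\sqrt{\ell\delta_i}+O(1/T).$$
The order $n$ then appears nowhere in the argument. The quantities $U$, $\Phi$ and $\kappa'$ do not depend on $\ell$. The quantities $D,\bar e,a,i_0$ and the constants in Lemma \ref{representation-lemma} are polynomial in $\ell$. Hence so is every constant in Steps 2--4.
\end{proof}

\section{Lower bounds}\label{lower-sec}

Consider the scalar system
\begin{equation}\label{scalar}
x_{t+1}=bu_t+w_t,\qquad Q=R=1,\qquad b\in[\tfrac12,\tfrac32],\qquad|w_t|\le2.
\end{equation}
Completing the square gives
\begin{equation}\label{scalar-regret}
ALG-OPT=(1+b^2)\sum_{t<T}\Big(u_t+\frac{b\,w_t}{1+b^2}\Big)^2+u_T^2 .
\end{equation}
When $b$ is known, the controller $u_t=-bw_{t-1}/(1+b^2)$ attains the level $\gamma_b^2=b^2/(1+b^2)$. This level is optimal, as one sees from disturbances which jump to $\pm1$ and then decay arbitrarily slowly. The family (\ref{scalar}) satisfies the hypotheses of Theorems \ref{main-thm} and \ref{output-thm} with $\kappa=6$ and $\rho=1/2$. The value of $w_T$ does not affect any cost, so we always set $w_T=w_{T-1}$.

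\begin{theorem}\label{lower-thm}
There are absolute constants $\alpha,P_0>0$ such that the following hold for every $P\ge P_0$ and every randomized controller, even one which knows $P$ and $T$.
\begin{enumerate}
\item[(a)] If $T\ge P_0P$, some instance of (\ref{scalar}) with $\pl(w)\le P$ satisfies
$$\E[ALG]-\inf_{\mathcal K}J(u^K)\ge\alpha\sqrt{P\log(T/P)}.$$
\item[(b)] If $T\ge P_0P^2$, some instance of (\ref{scalar}) with $\pl(w)\le P$ satisfies
$$\E[ALG]-OPT\ge\gamma_b^2\cdot\pl(w)+\alpha\sqrt{P\log(T/P^2)}.$$
\end{enumerate}
In particular, no controller has expected regret bounded by a function of the pathlength alone.
\end{theorem}

\begin{proof}
We draw $(b,w)$ at random, independently of the controller's random seed, and prove each bound on average. Let $\omega=0$ for part (a) and $\omega=1$ for part (b).

\medskip\noindent\textbf{Step 1: the instances.} Set
$$T_0=P^{1+\omega},\qquad\Lambda=\sum_{t<T}\frac1{t+T_0},\qquad\beta=\frac P{50\Lambda},\qquad\sigma_t^2=\frac\beta{t+T_0},\qquad\epsilon=P^{-1/4}.$$
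Then $\Lambda\ge\log(T/T_0)$ and $\sum_{t<T}\sigma_t^2=P/50$. For $P_0\ge256$ we have $\epsilon\le1/4$ and $\sigma_t\le\sigma_0\le P^{-\omega/2}/7$.

Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent, with density $p(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Extended by zero, $p$ is continuously differentiable on $\mathbb R$. The variable $(p'/p)(\zeta)$ has mean zero and variance $\pi^2$. Define $\mu(b)=\sqrt{(1+b^2)/2}$ and
$$b=1+\epsilon\zeta,\qquad w_t=\mu(b)\lambda_t+\sigma_t\zeta_t,\qquad\lambda_0=1,\qquad\lambda_{t+1}=\lambda_t+\omega\sigma_t\big(\zeta_t-2(\lambda_t-1)\big).$$
On the range of $b$,
$$|\mu-1|\le\min\{\epsilon,\tfrac17\},\qquad\mu'=\frac{b\mu}{1+b^2}\in(0,1),\qquad\mu''\ge\tfrac16.$$
By induction, $|\lambda_t-1|\le1/2$. Hence $|w_t|\le2$ and $|w_{t+1}-w_t|\le5\sigma_t$. Every realization therefore has pathlength at most $4+P/2\le P$.

\medskip\noindent\textbf{Step 2: reduction to an estimation problem.} A controller which knew $b$ would play $-\mu'(b)\lambda_t$. Define
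$$e_t=u_t+\mu'(b)\lambda_t,\qquad\mathcal E=\sum_{t<T}\E e_t^2,\qquad W=\E[\zeta^2]\sum_{t<T}\sigma_t^2.$$
The noise $\zeta_t$ has mean zero and is independent of $(b,e_t)$. Thus (\ref{scalar-regret}) gives
\begin{equation}\label{bayes}
\E[ALG-OPT]\ge\mathcal E+\E[\gamma_b^2]\,W.
\end{equation}
If $\omega=0$, the constant policy $u_t=-\mu'(b)$ belongs to $\mathcal K$, and its average regret is at most $\E[\gamma_b^2]W+1$. So the average of the left side in (a) is at least $\mathcal E-1$.

If $\omega=1$, then
$$w_{t+1}-w_t=\sigma_{t+1}\zeta_{t+1}+(\mu-1)\sigma_t\zeta_t-2\mu\sigma_t(\lambda_t-1),$$
and the three terms are orthogonal given $b$. The inequality $\E(\lambda_{t+1}-1)^2\le(1-2\sigma_t)\E(\lambda_t-1)^2+\sigma_t^2$ shows by induction that $\E(\lambda_t-1)^2\le\sigma_0$. Therefore
$$\E[\pl(w)\mid b]\le4+W+(\epsilon^2+6\sigma_0)P=W+O(\sqrt P).$$
By (\ref{bayes}), the average of $ALG-OPT-\gamma_b^2\,\pl(w)$ is at least $\mathcal E-O(\sqrt P)$.

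Since $\Lambda\ge\log P_0$ can be made as large as we wish, both parts follow once we show that
\begin{equation}\label{goal}
\mathcal E\ge\alpha'\sqrt{P\Lambda}-O(\sqrt P)
\end{equation}
for an absolute constant $\alpha'>0$. We may assume that $\mathcal E<\infty$.

\medskip\noindent\textbf{Step 3: an information inequality.} The seed and the observations $x_1,\dots,x_t$ determine $u_0,\dots,u_t$. Together with $b$, they also determine $\zeta_0,\dots,\zeta_{t-1}$ and $\lambda_0,\dots,\lambda_t$, through
$$\sigma_s\zeta_s=x_{s+1}-bu_s-\mu(b)\lambda_s.$$
Let a dot denote differentiation in $b$, with the seed and the observations held fixed. Then
$$\sigma_s\dot\zeta_s=-(e_s+\mu\dot\lambda_s),\qquad\dot e_t=\mu''\lambda_t+\mu'\dot\lambda_t.$$
If $\omega=0$, then $\dot\lambda_t=0$. If $\omega=1$, then $\dot\lambda_0=0$ and $\dot\lambda_{t+1}=(1-\mu-2\sigma_t)\dot\lambda_t-e_t$, where $|1-\mu-2\sigma_t|\le1/2$. In both cases $\sum_{t<T}\dot\lambda_t^2\le4\sum_{t<T}e_t^2$. Setting $D_t=\E[e_t^2+\dot\lambda_t^2]$, we obtain
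$$\sum_{t<T}D_t\le5\mathcal E.$$

Given the seed, the joint density of $(b,x_1,\dots,x_t)$ is
$$p_t=\frac1\epsilon\,p\Big(\frac{b-1}\epsilon\Big)\prod_{s<t}\frac{p(\zeta_s)}{\sigma_s}.$$
It is continuously differentiable and compactly supported in $b$, and $\dot p_t=0$ wherever $p_t=0$. Its score is
$$S_t=\frac{\dot p_t}{p_t}=\frac1\epsilon\,\frac{p'}{p}(\zeta)+\sum_{s<t}\frac{p'}p(\zeta_s)\,\dot\zeta_s .$$
The factor $\dot\zeta_s$ is determined by the seed, $b$ and $\zeta_0,\dots,\zeta_{s-1}$. The terms of $S_t$ are therefore orthogonal. Since $\pi^2(1+\mu^2)\le30$, we get
$$\E S_t^2\le\mathcal I_t,\qquad\text{where}\quad\mathcal I_t=\frac{10}{\epsilon^2}+30\sum_{s<t}\frac{D_s}{\sigma_s^2}.$$
Integration by parts in $b$ gives $\E\dot e_t=-\E[e_tS_t]$. Both sides are absolutely integrable because $\mathcal E<\infty$. Since $\mu''\lambda_t\ge1/12$, the Cauchy--Schwarz inequality yields
$$\frac1{12}\le\sqrt{\mathcal I_t\,\E e_t^2}+\sqrt{\E\dot\lambda_t^2}\le\sqrt{D_t(\mathcal I_t+1)}.$$
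As $\mathcal I_t\ge1$, we conclude that
\begin{equation}\label{exploit}
D_t\ge\frac1{288\,\mathcal I_t}.
\end{equation}

\medskip\noindent\textbf{Step 4: summing over time scales.} By definition, $D_t=\beta(\mathcal I_{t+1}-\mathcal I_t)/(30(t+T_0))$. Summation by parts gives
\begin{equation}\label{explore}
\sum_{t<T}D_t\ge\frac\beta{30}\Big(\sum_{t<T}\frac{\mathcal I_t}{(t+T_0)^2}-\frac{2\mathcal I_0}{T_0}\Big).
\end{equation}
Inequality (\ref{exploit}) is the cost of having little information, and (\ref{explore}) is the cost of acquiring it. We add the two and apply the AM--GM inequality to each term. Since $\beta\le T_0$ and $\mathcal I_0=10\sqrt P$,
$$10\,\mathcal E\ge\sum_{t<T}\Big(\frac1{288\,\mathcal I_t}+\frac{\beta\,\mathcal I_t}{30(t+T_0)^2}\Big)-\sqrt P\ge\frac{\sqrt\beta\,\Lambda}{50}-\sqrt P .$$
Because $\sqrt\beta\,\Lambda=\sqrt{P\Lambda/50}$, this proves (\ref{goal}).
\end{proof}

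When the pathlength is bounded, Theorem \ref{main-thm} gives regret $O(\log T)$. No deterministic controller comes close to this rate.

\begin{theorem}
Let $T\ge16$. For every deterministic controller, some instance of (\ref{scalar}) with $\pl(w)\le2$ satisfies $ALG-OPT\ge\sqrt T/100$.
\end{theorem}

\begin{proof}
Run the controller with $b=1$ and $w_t=1$, and put $e_t=u_t+1/2$ for $t<T$. If the regret is at least $\sqrt T/100$, we are done. Otherwise (\ref{scalar-regret}) gives $\|e\|\le T^{1/4}/14$.

Let $\epsilon=T^{-1/4}$, and consider the instance
$$b'=1+\epsilon,\qquad w_t'=1-\epsilon u_t=1+\epsilon/2-\epsilon e_t.$$
We have $|w_t'|\le4/3$ and $\pl(w')\le16/9+4\epsilon^2\|e\|^2\le2$. Since $b'u_t+w_t'=u_t+1$, the controller sees the same states and selects the same inputs on both instances. Moreover, $(1+b'^2)u_t+b'w_t'=(2+\epsilon)e_t+\epsilon/2$. By (\ref{scalar-regret}), the regret on the second instance is at least
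$$\frac1{1+b'^2}\Big(\frac{\epsilon\sqrt T}2-(2+\epsilon)\|e\|\Big)^2\ge\frac14\Big(\frac12-\frac5{28}\Big)^2\sqrt T\ge\frac{\sqrt T}{100}.$$
\end{proof}

\section{Appendix}

This appendix proves the lemmas used above, in the setting of Section \ref{output-setting}.

\begin{lemma}\label{prediction-lemma}
For every $M\in\mathcal M$ and $j\ge1$, there are scalar polynomials $E_j$ and $H_j$ in $z^{-1}$, of degrees less than $j$ and $r$ respectively, such that
$$z^j=H_j+z^jE_jM.$$
The absolute values of the coefficients of each polynomial sum to at most $(2j)^r$.
\end{lemma}

\begin{proof}
Let $E_j$ consist of the first $j$ terms of the power series of $1/M$ in $z^{-1}$. Since $|\alpha_1|,\dots,|\alpha_r|\le1$, the $k$-th coefficient of this series has modulus at most $(k+1)^{r-1}$. So the coefficients of $E_j$ have absolute sum at most $j^r$. The polynomial $1-E_jM$ has degree less than $j+r$ and is divisible by $z^{-j}$; write it as $z^{-j}H_j$. The coefficients of $H_j$ are among those of $-E_jM$, whose absolute sum is at most $2^rj^r$.
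\end{proof}

\begin{lemma}\label{representation-lemma}
There are matrices $\Theta_K$ and $N^\star$, of Frobenius norm $O(1)$ and independent of the inputs, which satisfy (\ref{representation}). If $\ell$ is treated as a free parameter, the constants are polynomial in $\ell$ and independent of $n$.
\end{lemma}

\begin{proof}
For a causal filter $K$ we have $Kd=Ky-KFu$. The filter $KF$ is strictly causal, and $|KF|\le|K||F|\lesssim|K|$. Let $\Theta_K$ have the blocks $\bar u$, $(j+1)K_j$ and $-(j+1)(KF)_j$. Then $\Theta_K\phi_t=\bar u+(Kd)_t$ and $\|\Theta_K\|_F\lesssim\|\bar u\|+|K|$.

Next, let $M$ attain the minimum in the definition of $\inn(d)$. By (\ref{block-eq}) and Lemma \ref{prediction-lemma},
$$f_{i,j}=(H_jd)_{i\ell}+\sum_{k\ge1}F_{j+k}u_{i\ell-k}+(E_jMd)_{i\ell+j}.$$
The previous paragraph, with $K=H_j$, expresses the first term as a fixed linear function of $\phi_{i\ell}$ with norm $O(j^r)$. The second term is a fixed linear function of $\phi_{i\ell}$ with norm $O(1)$. Together they define the $j$-th block row of $N^\star$. The third term is a combination of $(Md)_{i\ell+1},\dots,(Md)_{i\ell+j}$ whose coefficients have absolute sum at most $(2\ell)^r$. Distinct blocks involve disjoint sets of times, so the squared norms of these terms sum to at most $\ell(2\ell)^{2r}\inn(d)$.
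\end{proof}

\begin{lemma}\label{markov-lemma}
For all $F,F'\in\mathcal F$,
$$\sum_{k\ge1}\|F_k-F_k'\|\le\Big(\frac2{1-\rho}\Big)^{2n}\sum_{k=1}^{2n}\|F_k-F'_k\|.$$
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_{2n}$ be the eigenvalues of the two state matrices. By (A1), they have modulus at most $\rho$. Put
$$q(s)=\prod_{j=1}^{2n}(1-\alpha_js),\qquad G(s)=\sum_{k\ge1}(F_k-F_k')s^{k-1}.$$
By the Cayley--Hamilton theorem, $qG$ is a polynomial of degree less than $2n$. Its coefficients involve only the first $2n$ coefficients of $G$, so their norms sum to at most $2^{2n}\sum_{k\le2n}\|F_k-F'_k\|$. The coefficients of $1/q$ have absolute sum at most $(1-\rho)^{-2n}$. The claim follows from $G=(qG)/q$.
\end{proof}

\begin{lemma}\label{gradient-lemma}
For every policy in $\mathcal K$, on every sample path,
$$\langle\hat g,\nu-u^K\rangle\le3D\sqrt{(h+1)\big(h+1+\Phi^2\|\hat g\|^2\big)}.$$
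\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{surrogate}
\langle\hat g_t,\nu_t-u^K_t\rangle\le\langle\tilde g_t,\Theta_t\phi_t-u_t^K\rangle,\qquad\|\tilde g_t\|\le\|\hat g_t\|.
\end{equation}
This is clear if $\nu_t=\Theta_t\phi_t$. Otherwise $\|\nu_t\|=U$ and $\Theta_t\phi_t=(1+s)\nu_t$ for some $s>0$. If $\langle\hat g_t,\nu_t\rangle\ge0$, then $\tilde g_t=\hat g_t$ and (\ref{surrogate}) is immediate. If $\langle\hat g_t,\nu_t\rangle<0$, then $\tilde g_t$ is the component of $\hat g_t$ orthogonal to $\nu_t$, and
$$\langle\tilde g_t,\Theta_t\phi_t-u_t^K\rangle=\langle\hat g_t,\nu_t-u_t^K\rangle-U^{-2}\langle\hat g_t,\nu_t\rangle\langle\nu_t,\nu_t-u_t^K\rangle.$$
Since $\|u^K_t\|\le U$, we have $\langle\nu_t,\nu_t-u_t^K\rangle\ge0$, and (\ref{surrogate}) follows.

Let $\Gamma_t=\tilde g_t\phi_t^\top$. By (\ref{representation}), $\langle\tilde g_t,\Theta_t\phi_t-u_t^K\rangle=\langle\Gamma_t,\Theta_t-\Theta_K\rangle$. Define the iterates beyond round $T$ by the same update rule. Then
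$$\langle\Gamma_t,\Theta_t-\Theta_K\rangle\le\frac{\|\Theta_t-\Theta_K\|_F^2-\|\Theta_{t+h+1}-\Theta_K\|_F^2}{2\eta_t}+\frac{\eta_t}2\|\Gamma_t\|_F^2.$$
Sum this over one residue class modulo $h+1$, and let $G$ be the sum of $\|\Gamma_t\|_F^2$ over that class. The step sizes are nonincreasing within the class and $\|\Theta_t-\Theta_K\|_F\le2D$. Hence the first terms sum to at most $2D\sqrt{1+G}$. The second terms sum to at most $D\sqrt{1+G}$. Adding the $h+1$ classes and applying the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

\begin{lemma}\label{quadratic-lemma}
Suppose that $c_t(y,u)=\|L_yy+L_uu\|^2$ in every round.
\begin{enumerate}
\item[(a)] There is a causal filter $K'$ with $|K'|=O(1)$ and $J(K'd)-OPT\lesssim\inn(d)+1$.
\item[(b)] Extend $d$ to all integer times so that $d_t=0$ for $t<0$ and $\|d_t\|\lesssim\rho^{t-T}$ for $t>T$. The optimal cost over the doubly infinite horizon satisfies $OPT_\infty\le OPT+O(1)$.
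\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=L_yF+L_u$ and $Z^*(z)=Z(1/z)^\top$. By (A2), the eigenvalues of $Z^*Z$ on the unit circle are at least $1/(2\kappa)$. By (A1), $Z$ and $Z^*$ are analytic on the annulus $\sqrt\rho\le|z|\le1/\sqrt\rho$, with values and derivatives bounded by constants. Hence $Z^*Z$ has a bounded inverse on an annulus of constant width around the circle. The clairvoyant filter
$$K^\circ=-(Z^*Z)^{-1}Z^*L_y=\sum_{j\in\mathbb Z}K^\circ_jz^{-j}$$
therefore satisfies $\|K^\circ_j\|\lesssim\rho_1^{|j|}$ for a constant $\rho_1<1$. For any input $u$ supported on $t\ge0$, write $s=Zu+L_yd$. Direct differentiation and strong convexity give
\begin{equation}\label{gradient-formula}
\nabla J(u)_t=2\sum_{j=0}^{T-t}Z_j^\top s_{t+j},\qquad J(u)-OPT\le\frac\kappa2\|\nabla J(u)\|^2 .
\end{equation}

(a) Let $M$ attain the minimum in the definition of $\inn(d)$, and set
$$K'=\sum_{j\ge0}K^\circ_jz^{-j}+\sum_{j\ge1}K^\circ_{-j}H_j .$$
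By Lemma \ref{prediction-lemma}, $|K'|=O(1)$ and
$$K^\circ-K'=\Big(\sum_{j\ge1}K^\circ_{-j}z^jE_j\Big)M,$$
where the filter in parentheses has operator norm $O(1)$. Extend $d$ by zero outside $[0,T]$. With norms taken over all integer times,
$$\|(K^\circ-K')d\|^2\lesssim\|Md\|^2\le\inn(d)+O(1).$$
For $u=K'd$, the signal $s$ is bounded and $Z^*s=Z^*Z(K'-K^\circ)d$. By (\ref{gradient-formula}), $\nabla J(u)_t=2(Z^*s)_t+O(\rho^{T-t})$. Thus $\|\nabla J(u)\|^2\lesssim\inn(d)+1$, and the second part of (\ref{gradient-formula}) proves (a).

(b) Let $s^\circ=(ZK^\circ+L_y)d$. Then $Z^*s^\circ=0$ and $OPT_\infty=\|s^\circ\|^2$. The signals $K^\circ d$ and $s^\circ$ are bounded, and they decay exponentially with the distance from $[0,T]$. Let $u$ be the restriction of $K^\circ d$ to $[0,T]$. For $0\le t\le T$ we have $s_t=s_t^\circ+O(\rho^t)$, so $J(u)\ge OPT_\infty-O(1)$. By (\ref{gradient-formula}) and $Z^*s^\circ=0$, we also have $\nabla J(u)_t=O(\rho^t+\rho^{T-t})$. Hence $J(u)\le OPT+O(1)$, which proves (b).
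\end{proof}

\end{document}
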